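# The Overshoot Law

Claude

*Autonomous unpublished manuscript*

### Boosting Spends Half Its Splits on the Collinear Features It Overestimated

## Notation

| Symbol | Meaning |
|---|---|
| $m$, $\rho$ | Group size and pairwise correlation, $0<\rho<1$ |
| $\eta$, $T$ | Learning rate, $0<\eta\le1$, and number of rounds |
| $b_j$, $n_j$, $\varphi_j$ | Coefficient, split count and mean absolute SHAP value of feature $j$ |
| $n_E$ | Total split count of a set $E$ of features |
| $j_1$ | First-mover: the feature selected in the first round |
| $a$, $r$, $\lambda$, $\Lambda$ | $\eta(1-\rho)$, $\ \eta\rho$, $\ 1-r$, $\ 1+(m-1)\rho$ |
| $q$, $p$ | $a/(2-r)$ and $1-q$ |
| $H$ | Entropy $-p\log p-q\log q$, with natural logarithms |

## Abstract

Which collinear features does gradient boosting split on in the long run? We study least-squares boosting on equicorrelated features, using stumps on binary features or linear base learners. At high correlation, for every group size and every response, a run that both raises and lowers coefficients separates the features into two permanent classes. One class is only lowered and the other only raised, and each receives half of the splits whatever its size.

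For large groups of interchangeable features we compute the class sizes. Boosting asymptotically performs Kakutani's interval splitting with parameter $q=\eta(1-\rho)/(2-\eta\rho)$. For $q\le1/20$, outside a countable set that contains no rational value, the first $q/H$ fraction of features to be selected takes half of the splits forever. The resulting split-count ratio is
$$H/q-1=\log(1/q)+O(q),$$
although the SHAP ratio tends to one. The law persists on sufficiently large finite samples, with no limit on the number of rounds.

## Executive Summary

**The problem.** The quantitative theory of first-mover bias postulates the split counts of a boosted model. We derive them from the algorithm.

**The answer.** The advantage belongs to all features whose first update overshoots. In a large group it grows like $\log\frac1{1-\rho}$.

**The consequence.** Split counts need not be proportional to SHAP values. A screen based on split frequencies can pass pairs whose order is a coin flip.

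## 1. Introduction

Give a boosting algorithm several interchangeable features and let it run. It eventually assigns them the same coefficient. One might expect it also to visit them equally often. In fact, the order of its first visits can fix their shares of all later ones.

**A concrete example.** Take five noisy copies of a hidden bit, with pairwise correlation $0.9$, and boost stumps with $\eta=1$ to predict the bit. The first-mover is selected in rounds $1,3,5,\dots$ forever (Proposition 6). It receives 50% of the splits and, in the limit, 20% of the SHAP importance.

Caraker, Arnold and Rhoads (2026a) take as axioms that the first-mover has $1/(1-\rho^2)$ times the splits of any other group member, and that attributions are proportional to split counts. They leave an algorithmic derivation open. Their companion paper (2026b) examines two steps of linear boosting on two features. Ehrlinger and Ishwaran (2012) analyze cycling between two features and observe irregular selection orders among three or more. These works do not identify who benefits from moving early, or whether the benefit lasts.

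**Contributions.**

1. **Two permanent classes** (Theorem 4), for any group size and response.
2. **An exact limit for boosting on an unlimited group** (Theorem 7), identified with Kakutani splitting.
3. **The overshoot law** (Theorem 8), giving the membership, size and split-count advantage of the favored class.
4. **Persistence under sampling** (Theorem 9), and the failure of the single-model screen (Corollary 10).

## 2. Setup: Boosting as Motion on a Line

Let $X_1,\dots,X_m$ be centered, with unit variances and pairwise correlation $\rho$. Write $A$ for their correlation matrix and $c_j=\operatorname{Cov}(Y,X_j)$, where $Y$ has finite variance. The response is *symmetric* if every $c_j$ equals the same number $c>0$.

**Definition 1 (Run).** Start from $b=0$. At each step compute $g_j=c_j-(Ab)_j$, select any $j$ maximizing $|g_j|$, and add $\eta g_j$ to $b_j$. The step *raises* if $g_j>0$ and *lowers* if $g_j<0$. Step $t$ leads from time $t$ to time $t+1$, and $n_j(T)$ counts selections of $j$ before time $T$.

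This is componentwise least-squares boosting (Bühlmann and Yu, 2003). For two-valued features it is exactly stump boosting, because the best stump on $X_j$ is $g_jX_j$. The interventional SHAP importance is $\varphi_j=|b_j|\,\mathbb E|X_j|$. Our theorems hold for every way of breaking ties.

Each step reduces the loss by $\eta(2-\eta)\max_j g_j^2$. Hence $g\to0$, and $b$ converges to the least-squares vector $\beta$. For a symmetric response every $\beta_j$ equals $c/\Lambda$, so identically distributed features satisfy $\varphi_j/\varphi_k\to1$.

Define *positions* $x=b-\beta$ and a *pivot* $s=-\frac{\rho}{1-\rho}\sum_kx_k$. Then
$$g_j=(1-\rho)(s-x_j).$$
A step selects a position farthest from the pivot, at distance $D$. The two move toward each other, the position by $d=aD$ and the pivot by $rD$. Put
$$R=\max x-\min x,\qquad u=\frac DR\ge\frac12,\qquad u^*=\frac1{1+\lambda},\qquad \bar u=\frac{1+r}{2-a}.$$
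Note that $a\le\lambda$, that $\frac12<u^*\le\bar u\le1$, and that $au^*=q<\frac12$.

**Lemma 2 (One step).** *Suppose $R>0$ and $\lambda u<1$, and let primes denote the next state. The interval $[\min x,\max x]$ does not grow, $R'\ge R-d>0$, and:*

- *(a) $1-\lambda u\le u'\le\max(\lambda u,\bar u)\le1$.*
- *(b) $|u'-u^*|\le\lambda|u-u^*|+(R-R')/R$.*
- *(c) The next step has the same direction only if $2\lambda u\ge1$, in which case $u-u^*\ge r/4$.*

*Proof.* By reflection, assume the step lowers. Since $d\le\lambda D<R$, the minimum is unchanged, and the maximum falls by some $\delta\in[0,d]$. Therefore
$$R'=R-\delta,\qquad D'=\max(\lambda D-\delta,\ R-\lambda D).\tag{1}$$
The first entry corresponds to lowering again and the second to raising. Since $\frac1{2\lambda}-u^*=\frac{r}{2\lambda(1+\lambda)}$, this gives (c).

The lower bound in (a) follows from the second entry. For the upper bound, $(\lambda D-\delta)/(R-\delta)\le\lambda u$. Also, because $a\le\lambda$ and $u\ge\frac12$,
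$$\frac{R-\lambda D}{R-\delta}\le\frac{1-\lambda u}{1-au}\le\frac{1-\lambda/2}{1-a/2}=\bar u .$$

Finally, (1) and $1-u^*=\lambda u^*$ give $|D'/R-u^*|\le\lambda|u-u^*|$. Since $u'-D'/R=u'\delta/R\in[0,\delta/R]$, part (b) follows. ∎

**Lemma 3 (Balance).** *Suppose steps $t_0-1$ and $t_0$ have opposite directions. Then $R_t>0$ and $u_t\le1$ for $t\ge t_0$, and $u_t\le\bar u$ eventually. Over the times $t_0\le t\le T$, both $\sum|u_t-u^*|$ and the difference between the numbers of raising and lowering steps are*
$$O_r\big(1+\log(R_{t_0}/R_T)\big).$$

*Proof.* A selected position does not cross the pivot, since $a+r\le1$. At time $t_0$ the pivot therefore lies between two distinct positions, so $u_{t_0}\le1$. Lemma 2 applies from then on, and (a) gives the bounds on $u_t$. Sum (b), using $(R-R')/R\le\log(R/R')$, to bound $\sum|u_t-u^*|$. By (c), the number of repeated directions is at most $4/r$ times this sum. ∎

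## 3. The Two-Class Theorem

**Theorem 4 (Two permanent classes).** *Suppose $a\le1/10$ and $a<2r^2$, as holds whenever $\rho\ge0.9$ and $\eta\ge0.1$. Take any finite $m\ge2$, any response, and any run containing steps of both directions. There is a set $E$ such that the steps eventually alternate between lowering a feature in $E$ and raising a feature outside $E$. In particular,*
$$n_E(T)=T/2+O(1).$$

Thus $E$ approaches its least-squares coefficients from above, and its complement from below. When $m$ is odd, the split frequencies in such a run cannot equalize.

*Proof.* **Step 1: Alternation.** Eventually $u\le\bar u$, and $a<2r^2$ is equivalent to $2\lambda\bar u<1$. So the directions alternate. One step later,
$$u\ge1-\lambda\bar u=\frac{1-a+r^2}{2-a}\ge\frac34\bar u,$$
because $r^2-0.75r+0.15>0$. With $\theta=a\bar u\le1/10$, we consider only times after which directions alternate and $\frac34\theta R\le d\le\theta R$.

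Let $\gamma_k$ be the gap between the largest and the $k$-th largest position. A raising step does not increase it, and any step satisfies
$$\gamma_k'\le\max(\gamma_k,d).\tag{2}$$
Call a state *$(k,l)$-crowded* if at least $k$ positions lie within $\frac32\theta R$ of the maximum and at least $l$ lie within $\frac32\theta R$ of the minimum. These two windows are disjoint, so $k+l\le m$.

**Step 2: Crowds persist.** Suppose the state at time $t$ is $(k,l)$-crowded, with $k,l\ge1$ and $|k-l|\le1$. Put $J=\min(k,l)$. We claim the state at time $t+2J$ is also $(k,l)$-crowded.

This block has $J$ lowering steps. Either one of the top $k$ positions is never lowered, or each is lowered exactly once. In both cases the maximum falls by at most $\frac32\theta R_t$. The same bound holds for the rise of the minimum. Throughout the block, therefore,
$$R\ge\tfrac23R_t,\qquad \tfrac12\theta R_t\le d\le\theta R_t .$$

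Let $\ell$ be the $k$-th largest position at time $t$. Raised positions land below $\ell$, since $4\theta<1$. At most $k-1\le J$ positions exceed $\ell+\theta R_t$, each by at most $\frac12\theta R_t$. While any remain, every lowering step moves one into $(\ell,\ell+\theta R_t]$.

Hence $\gamma_k\le\theta R_t$ at some time in the block, and by (2) also at its end. There $\theta R_t\le\frac32\theta R_{t+2J}$. The same argument applies at the minimum, proving the claim.

**Step 3: A largest crowd is closed.** Every state is $(1,1)$-crowded. Among crowded states with $|k-l|\le1$, choose one maximizing $k+l$. By reflection assume $k\le l$. Divide the subsequent steps into blocks of length $2k$. By Step 2, each block begins and ends $(k,l)$-crowded.

We must always have $\gamma_{k+1}>\theta R$. Otherwise (2) would make the end of the current block $(k+1,l)$-crowded, contradicting maximality. So a lowered position remains among the top $k$.

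Also $\gamma_k\le\frac94\theta R$ throughout each block, and $\frac{13}4\theta<1$. So a raised position is outside the top $k$ both before and after its step. The set $E$ of the top $k$ features never changes. ∎

## 4. Quantitative Laws by Group Size

From now on the response is symmetric, and $\beta=c/\Lambda$ denotes the common limiting coefficient.

### 4.1 Small Steps: No Overshoot (Contrast)

**Proposition 5.** *Let $\kappa=\eta\Lambda$. A run contains a lowering step if and only if $\kappa>1$. If $\kappa<1$, all $g_j$ stay positive and*
$$\limsup_T\frac{n_j}{n_k}\le\frac{\log(1-\kappa)}{\log(1-\kappa+\kappa^2)}.$$
*The right side tends to $1$ as $\kappa\to0$.*

*Proof.* The first step sets $b_{j_1}=\kappa\beta$. If $\kappa>1$, convergence forces a later lowering.

Suppose $\kappa\le1$ and put $y_j=\beta-b_j$. If $y\ge0$, then $g=Ay\ge0$, the selected $y_j$ is maximal, and $g_j\le\Lambda y_j$. So $y_j'\ge(1-\kappa)y_j$. By induction $y\ge0$ and $\min y\ge(1-\kappa)\max y$.

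It follows that $g_j\ge(1-\kappa)\Lambda y_j$, so each selection multiplies $y_j$ by a factor in $[1-\kappa,\,1-\kappa+\kappa^2]$. For $\kappa<1$ the $y_j$ stay positive and comparable while tending to zero. Taking logarithms gives the bound. ∎

### 4.2 Small Groups: The First-Mover Alone

**Proposition 6.** *If $\eta=1$, $m\ge3$ and $\rho>\frac{m-2}{m-1}$, then $n_{j_1}(T)=\lceil T/2\rceil$.*

*Proof.* After the first round, $g_{j_1}=0$ and the other $g_k$ are equal and positive. Consider any state with $g_{j_1}=0$ and the others positive, and let the selected one be $g_k=M$. After the step $g_{j_1}=-\rho M$, and all the others lie in $(-\rho M,(1-\rho)M]$. Since $\rho>\frac12$, the first-mover is selected next.

Together, these two steps restore $g_{j_1}=0$, subtract $(1-\rho^2)M$ from $g_k$, and subtract $\rho(1-\rho)M$ from the rest. This is one boosting step on $m-1$ features, with learning rate $1-\rho^2$ and correlation $\rho/(1+\rho)$. Its parameter $\kappa$ is $(1-\rho)\Lambda$, which is below $1$ by hypothesis. Proposition 5 keeps these $m-1$ gradients positive, so the pattern repeats. ∎

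### 4.3 Unlimited Groups: Kakutani Splitting

For a symmetric response, $g_j=c-(1-\rho)b_j-\rho\sum_kb_k$ does not involve $m$. Runs therefore make sense for $m=\infty$. Until all its features have been selected, a finite run is an initial segment of an infinite one. A feature's *entry value* is its coefficient just after its first selection.

Kakutani's procedure repeatedly cuts a longest interval in proportions $p:q$. Boosting does asymptotically the same to its largest coefficient, giving the smaller piece to a new feature.

Call $q$ *non-arithmetic* if $\log p/\log q$ is irrational. This excludes countably many values. It excludes no rational $q<\frac12$: then $p$ and $q$ have the same reduced denominator, so $p^k=q^l$ would force $k=l$.

**Theorem 7 (Splitting limit).** *Let $m=\infty$, let $q$ be non-arithmetic, and put $B_T=\max_jb_j(T)$. In every run:*

- *(i) The steps eventually alternate between lowering a largest coefficient and selecting a new feature. Moreover $u_T\to u^*$, $d_T\sim qB_T$, and the entry values eventually decrease strictly.*
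- *(ii) $TB_T\to2c/(\rho H)$, and for $0<y<1$,*
$$\frac2T\,\#\{j:b_j(T)>yB_T\}\longrightarrow G(y):=\min\Big\{1,\ \frac qy,\ \frac{1-y}y\Big\}.$$
- *(iii) $n_{j_1}(T)\sim\log T/\log(1/p)$.*

We use the key renewal theorem (Feller, 1971, §XI.1). Let $\nu$ be a non-lattice probability measure on $(0,\infty)$ with finite mean $\mu$. Suppose $Z$ is measurable, locally bounded, vanishes on a left half-line, and satisfies $Z=Z*\nu+z$ with $z$ directly Riemann integrable. Then $Z(y)\to\mu^{-1}\int z$ as $y\to\infty$.

*Proof.* **Step 1: Basic limits.** Use positions $b_j$ and pivot $s=(c-\rho\sum b_k)/(1-\rho)$. They obey the rule of Section 2. Updates are convex combinations, so $s$ and all selected coefficients stay positive. Hence $R_t=B_t$, and every raising step selects a new feature.

The quantity $(1-\rho)\sum b_j^2+\rho(\sum b_j)^2-2c\sum b_j$ is bounded below and falls by $\eta(2-\eta)\max g_j^2$ per step. So $D_t\to0$. Since $B_t\le2D_t$ and $s_t\le D_t$, we get $B_t\to0$ and $\sum b_j\to c/\rho$. In particular there is a first lowering step $t_0$, and Lemma 3 applies from it.

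**Step 2: A renewal equation.** For $v>0$ put $\ell(b)=\log_+(b/v)$, where $\log_+=\max(\log,0)$. Define
$$N(v)=\#\{\text{lowering }t:B_t>v\},\qquad F(v)=\sum_{\text{lowering}}\ell(B_t)=\int_v^\infty N(w)\frac{dw}w .$$
Let $v\to0$ and write $L=\log(1/v)$. The sum $\sum_j\ell(b_j)$ is $O(L)$ at time $t_0$ and eventually zero. Telescoping over $t\ge t_0$ gives
$$F(v)=\sum_{\text{lowering}}\ell(B_t-d_t)+\sum_{\text{raising}}\ell(d_t)+O(L).$$

Only times with $B_t>v$ contribute. Replacing $d_t=au_tB_t$ by $qB_t$ changes each term by $O(|u_t-u^*|)$. By Lemma 3 the total change is $O(L)$.

The weights $\ell(qB_t)$ are nonincreasing and $O(L)$. While they are nonzero, the running imbalance of directions is $O(L)$. By summation by parts, their sums over raising and over lowering steps differ by $O(L^2)$. Hence
$$F(v)=F(v/p)+F(v/q)+O(L^2).$$

Thus $Z(y)=e^{-y}F(e^{-y})$ solves the renewal equation for $\nu=p\,\delta_{\log(1/p)}+q\,\delta_{\log(1/q)}$. The remainder $z$ is continuous, vanishes on a left half-line and is $O(y^2e^{-y})$, so it is directly Riemann integrable. Therefore $vF(v)\to C$ for some finite $C\ge0$.

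**Step 3: The largest coefficient.** For $\sigma>1$,
$$N(\sigma v)\log\sigma\le F(v)-F(\sigma v)\le N(v)\log\sigma .$$
Letting $v\to0$ and then $\sigma\downarrow1$ gives $vN(v)\to C$.

The number of lowering steps before $T$ lies between $N(B_T)$ and $N(B_T/\sigma)$. By Lemma 3 it also equals $T/2+O(\log(1/B_T))$. So $TB_T\to2C$, and $C>0$ because $TB_T\ge\sum b_j\to c/\rho$.

Consequently $B_{T+1}/B_T\to1$. Lemma 2(b) gives $u_T\to u^*$, and Lemma 2(c) gives alternation. At late raising times $t$, two applications of (1) give $D_{t+2}=rB_t+\lambda^2D_t$. As $B_t$ is nonincreasing, the inequality $D_{t+2}<D_t$ persists once it holds. It must hold at some such time because $D_t\to0$. This proves (i).

**Step 4: The profile.** The number of coefficients above $v=yB_T$ at time $T$ equals the number of later downward crossings of $v$ minus the number of later upward crossings. A lowering step crosses when $B_t>v\ge B_t-d_t$, and a raising step crosses when $d_t>v$. Since $B_t\sim2C/t$ and $d_t\sim qB_t$, the difference is
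$$\frac T2\Big[\frac1y-\max\Big(1,\frac py\Big)-\Big(\frac qy-1\Big)_+\Big]+o(T)=\frac T2G(y)+o(T).$$
Direct integration gives $\int_0^1G=H$. By bounded convergence $\sum b_j\to CH$, so $C=c/(\rho H)$. This proves (ii).

The first-mover is lowered infinitely often, by factors tending to $p$. After its first lowering, its coefficient lies in $[(1-a)B_T,B_T]$. Taking logarithms proves (iii). ∎

### 4.4 Large Groups: The Overshoot Law

Theorem 7 describes a large finite group until the supply of new features runs out. We now show that the classes present at that moment never change.

**Theorem 8 (Overshoot law).** *Let $q\le1/20$ be non-arithmetic and let $\varepsilon>0$. For all $m\ge m_0(\rho,\eta,\varepsilon)$, every run has an integer $K$ with*
$$\Big|\frac Km-\frac qH\Big|<\varepsilon$$
*such that the set $E$ of the first $K$ features selected has these properties.*

- *(i) Once every feature has been selected, features in $E$ are only lowered and the others are only raised.*
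- *(ii) $|n_E(T)/T-\frac12|<\varepsilon$ for all large $T$.*
- *(iii) For every $j\in E$ and $k\notin E$, $\liminf_T n_j/n_k>1$. Except for at most one $k$, all limit points of $n_j/n_k$ equal $(H/q-1)(1+O(\sqrt q))$, with an absolute implied constant.*

*In particular, the ratio of the mean split counts of the two classes satisfies*
$$\lim_{m\to\infty}\ \limsup_{T\to\infty}\ \left|\frac{n_E(T)/K}{(T-n_E(T))/(m-K)}-\Big(\frac Hq-1\Big)\right|=0 .$$

Since $q\le\eta/2$, the condition $q\le1/20$ holds at every correlation when $\eta\le0.1$. It holds at every learning rate when $\rho\ge0.95$.

*Proof.* Put $h=H/q$ and $\Gamma=h\big(1-\frac{\log h}{h-1}\big)$. The quantity $h$ decreases with $q$, and $\Gamma$ increases with $h$. Evaluating at $q=1/20$ gives
$$H<0.2,\qquad h>3.97,\qquad \Gamma>2.1 .$$
Also $a\le2q\le0.1$, so
$$a\bar u=q\,\frac{(1+r)(2-r)}{2-a}\le\frac{2.25}{1.9}\,q<1.19\,q.\tag{3}$$

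**Step 1: The state when the last feature enters.** Let $\tau$ be the first time at which all $m$ features have been selected.

The limits in Theorem 7 are uniform over runs. Indeed, the sequence of directions determines an infinite run up to relabeling, and it can branch only when $u=\frac12$. Since $u_t\to u^*>\frac12$, each run meets finitely many branch points. By König's lemma there are only finitely many sequences of directions.

As $m\to\infty$, we therefore have $\tau=2m+O(1)$ and $\beta\sim HB_\tau$. For large $m$, Lemma 2(a) gives $u_t\le\bar u$ from time $\tau-1$ onward.

Every feature already lowered has coefficient at least $0.9B_\tau>\beta$. Every other feature retains its entry value. So
$$E:=\{j:x_j(\tau)>0\}$$
consists exactly of the features whose entry values exceed $\beta$. Entry values are positive and eventually strictly decreasing, while $\beta\to0$. Thus $E$ is an initial segment of the entry order, and at most one position is zero. Its size satisfies $K/m\to G(H)=1/h$.

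Write $U=\max x$ and $V=-\min x$, and let $W_+$ and $W_-$ be the sums of the positive and negative parts of $x$. At time $\tau$, we have $U\sim(1-H)B_\tau$ and $V\sim(H-q)B_\tau$. Moreover,
$$\frac{W_\pm}{mB_\tau}\to\int_H^1G=\int_0^H(1-G)=q(h-1-\log h).$$
Consequently
$$\frac{W_+(\tau)}{(m-K)\,U(\tau)}\to\frac{q\,\Gamma}{1-H},\qquad \frac{W_-(\tau)}{K\,V(\tau)}\to\Gamma.\tag{4}$$

**Step 2: No position changes sign.** We prove by induction that, for large $m$ and all $t\ge\tau$,
$$\frac{1.7q}{1-H}\le\frac VU\le2.\tag{5}$$
Suppose this held at times $\tau,\dots,t-1$, which is vacuous for $t=\tau$. By (3), each of those steps had $d<1.19q(U+V)$. Using (5) and $1.7q<H$, we get
$$d<0.18\,U,\qquad d<0.7\,V .$$
So no sign has changed, and $U$ and $V$ have not increased.

A positive position selected since $\tau$ is now at least $0.82U$. An unselected one has kept its value. In both cases $x_j/U\ge0.82\,x_j(\tau)/U(\tau)$. The same reasoning applies to negative positions with factor $0.3$. Summing,
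$$\frac{W_+}U\ge0.82\,\frac{W_+(\tau)}{U(\tau)},\qquad \frac{W_-}V\ge0.3\,\frac{W_-(\tau)}{V(\tau)}.\tag{6}$$

In particular $W:=W_++W_-\ge c_0mR$, with $c_0>0$ independent of $m$ and $t$. On the other hand, $|W_+-W_-|=\frac{1-\rho}\rho|s|=O(R)$. Hence $W_+/W_-=1+O(1/m)$, uniformly in $t$.

Now $V\ge W_-/(m-K)$ and $U\ge W_+/K$. With (4) and (6), these give
$$\frac VU\ge\big(0.82\,\Gamma-o(1)\big)\frac q{1-H},\qquad \frac UV\ge0.3\,\Gamma-o(1),$$
uniformly in $t$ as $m\to\infty$. Since $0.82\,\Gamma>1.72$ and $0.3\,\Gamma>0.63$, (5) holds at time $t$. This proves (i).

**Step 3: Each class receives half.** Each step reduces $W$ by $d=O(W/m)$, and $c_0mR\le W\le mR$. Thus $\log(R_\tau/R_T)=O(1+T/m)$. By Lemma 3, $\limsup_T|n_E/T-\frac12|=O(1/m)$, which proves (ii).

**Step 4: Individual features.** A zero position is never selected again. Every other position is selected infinitely often, because $x\to0$. So eventually $W_+\ge0.82KU$, and for large $m$ this gives $V/U\ge0.81/(h-1)$. By (3),
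$$d/V\le1.19H/0.81<0.3 .$$
After every negative position has been selected once more, $W_-\ge0.7(m-K-1)V$. Hence $V/U\le(1+o(1))/(0.7(h-1))<0.49$. Since $aR/2\le d\le aR$, we obtain
$$d/U<1.49\,a,\qquad d/V>1.52\,a.\tag{7}$$

Every nonzero $|x_j|$ is now within constant factors of $R$. Summing over its selections before time $T$,
$$\sum-\log\big(1-d/|x_j|\big)=\log(1/R_T)+O(1).\tag{8}$$
At a selection, $|x_j|=U$ if $j\in E$ and $|x_j|=V$ otherwise. So (7) and (8) give $\liminf n_j/n_k>1$. The summands are bounded above and away from zero, so all these counts have order $T$.

For the size of the ratio, eventually $d/U=O(q)$ and $d/V=O(H)$. Therefore $W_+=(1-O(q))KU$ and $W_-=(1-O(H))(m-K)V$. For large $m$ this gives $V/U=(1+O(H))/(h-1)$.

Lemma 2(b) gives $\limsup|u-u^*|\le a/r$, while $|u-u^*|\le\bar u-\frac12\le r+a$. The smaller bound is $O(\sqrt q)$, and so is $H$. Hence eventually
$$\frac dU=\frac{qh}{h-1}\big(1+O(\sqrt q)\big),\qquad \frac dV=qh\big(1+O(\sqrt q)\big).$$
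Substituting in (8) completes (iii). ∎

**Summary.** At $\eta=0.1$ the large-group limits are as follows. The near agreement in the middle row is a coincidence.

| $\rho$ | $q$ | Favored fraction $q/H$ | Split ratio $H/q-1$ | Postulated $1/(1-\rho^2)$ |
|---|---|---|---|---|
| 0.5 | 1/39 | 21.5% | 3.65 | 1.33 |
| 0.9 | 1/191 | 16.0% | 5.25 | 5.26 |
| 0.99 | 1/1901 | 11.7% | 7.55 | 50.25 |

## 5. Extensions: Finite Samples and Several Groups

Boosting on a standardized sample follows Definition 1 with empirical moments $(\hat A,\hat c)$. These are not exactly symmetric, and the optimization error eventually becomes much smaller than the sampling error. The classes survive because the estimates above are invariant under scaling of $x$.

**Theorem 9 (Finite samples).** *Under the hypotheses of Theorem 8, fix a sufficiently large $m$. The bound on $K/m$ and conclusions (i)–(iii) hold for every run whose moments lie in some neighborhood of $(A,c\mathbf 1)$. For $n$ independent observations, they therefore hold with probability tending to one as $n\to\infty$.*

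*Proof.* For a fixed finite sequence of selections, being greedy is a closed condition on the moments. The population values of $\tau$ are bounded. So in a small neighborhood, every run makes the selections of some population run through time $\tau$, with nearby coefficients.

Set $x=b-\hat A^{-1}\hat c$, and define $s,R,D,u$ from $x$ by the formulas of Section 2. Step 1 of Theorem 8 carries over. A previously zero position may join either class, changing $K$ by at most one.

Choose $u_1>\bar u$ close enough that $\lambda u_1<1$, $au_1<1.19q$ and $u_1-\bar u<\min(a,0.01)$. The update is homogeneous in $x$, so it suffices to examine the compact set where $R=1$, $u\le u_1$ and (5) holds.

Let the moments converge to their population values, and take any sequence of states in this set. Along a subsequence, the next two steps converge to two population steps with the same selections. Hence, uniformly on the set:

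- the selected position is within $o(1)$ of an extreme and moves toward zero by $au+o(1)$;
- the inequalities in Lemma 2(a)–(c) hold up to $o(1)$.

In particular $u'\le u_1$, because $\max(\lambda u_1,\bar u)<u_1$. The strict step bounds of Step 2 still hold, so its induction continues for all time.

Lemma 3 acquires an error $o(1)\cdot T$, which is at most $T/m$ in a small enough neighborhood. This preserves Step 3. Step 4 is unchanged except that the constants in (7) become $1.51$ and $1.515$. The law of large numbers gives the last assertion. ∎

**Several groups.** If groups are mutually uncorrelated, an update in one leaves the gradients in the others unchanged. Each group then performs a run on its own clock. The population results apply with $T$ equal to the number of rounds spent in that group.

## 6. Diagnostics

Caraker et al. (2026a) propose a single-model screen. With $\hat p_j=n_j/T$, it computes
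$$Z^{\rm split}_{jk}=\frac{|\hat p_j-\hat p_k|\sqrt{T_{\rm eff}}}{\sqrt{\hat p_j(1-\hat p_j)+\hat p_k(1-\hat p_k)}},$$
where $T_{\rm eff}$ grows linearly in $T$ for $\eta<1$. A pair is flagged as unstable when the statistic is below $1.96$. They assert a normal null limit for symmetric features, including without subsampling when $\eta\le0.3$.

**Corollary 10 (Failure of the screen).** *In Theorem 8 or 9 with $\eta<1$, the statistic $Z^{\rm split}_{jk}$ has order $\sqrt T$ for every $j\in E$ and $k\notin E$. In population runs with uniform tie-breaking, a given pair straddles the classes with probability tending to $2\frac qH(1-\frac qH)$ as $m\to\infty$. Either member is equally likely to be the favored one.*

*Proof.* By Step 4, $n_j-n_k$ has order $T$. Under uniform tie-breaking, $E$ is a uniformly random subset given its size. ∎

At $\eta=0.1$ and $\rho=0.9$, the screen thus eventually passes at least about 27% of the pairs in a large, perfectly symmetric group.

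## 7. Related Work

**First-mover bias.** The question and the objects studied here come from Caraker et al. (2026a,b). Our results support their view that early selections have lasting effects. In our model the lasting effect is on split counts, so their proportionality axiom fails, as does their formula for the ratio.

**Boosting paths.** Efron et al. (2004) describe stagewise regression with infinitesimal steps. By Proposition 5, that limit at fixed $m$ removes the effect for a symmetric response. Ehrlinger and Ishwaran (2012) compute how long boosting stays on one coordinate and analyze two-coordinate cycling. Theorem 4 gives long-run structure for any number of equicorrelated coordinates. The recent preprint arXiv:2612.10720 studies how the learning rate affects selection between signal and noise features.

**Coordinate descent.** Definition 1 is the Gauss–Southwell rule, whose convergence rate is studied by Nutini et al. (2015). Sun and Ye (2016) and Lee and Wright (2016) analyze our matrix under cyclic and random orders. Stich, Raj and Jaggi (2017) construct a cycling greedy orbit for a matrix with equal negative off-diagonal entries. These works concern convergence rates, whereas ours concerns selection frequencies. Theorem 4 is similar in spirit to Akaike's (1959) zigzag theorem for steepest descent.

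**Interval splitting.** The splitting procedure is due to Kakutani (1976); see Smilansky (2018) for limiting frequencies and the role of incommensurability. For exact splitting, the renewal method and the constant $1/H$ are classical, notably in the analysis of Khodak and Tunstall codes (Janson, 2012). Our additions are that boosting generates this procedure and that its profile determines permanent classes.

## 8. Discussion

**Limitations.** We do not treat deeper trees, subsampling, or stumps that choose thresholds on continuous features. The results therefore do not describe the Gaussian XGBoost experiments of Caraker et al. Theorem 8 is asymptotic in $m$, and we give no bound on $m_0$, which may be large. For individual features it bounds the limit points of the split frequencies without proving that they converge.

**The role of shrinkage.** At fixed group size, a vanishing learning rate equalizes the split counts. If the group size tends to infinity first, reducing the learning rate increases the ratio, like $\log(1/\eta)$. Overshoot begins exactly when $\eta\,(1+(m-1)\rho)$ exceeds $1$.

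**Open problems.** The constants $1/10$ and $1/20$ come from the proofs, and the full range in which permanent classes form is unknown. So is the behavior of $K/m$ for arithmetic $q$, where exact Kakutani splitting suggests oscillation in $\log m$.

## References

- H. Akaike (1959). On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11.
- P. Bühlmann and B. Yu (2003). Boosting with the $L_2$ loss. *J. Amer. Statist. Assoc.* 98.
- D. Caraker, B. Arnold and D. Rhoads (2026a). The Attribution Impossibility. arXiv:2605.21492.
- D. Caraker, B. Arnold and D. Rhoads (2026b). First-Mover Bias in Gradient Boosting Explanations. arXiv:2603.22346.
- B. Efron, T. Hastie, I. Johnstone and R. Tibshirani (2004). Least angle regression. *Ann. Statist.* 32.
- J. Ehrlinger and H. Ishwaran (2012). Characterizing $L_2$Boosting. *Ann. Statist.* 40.
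- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- S. Janson (2012). Renewal theory in the analysis of tries and strings. *Theoret. Comput. Sci.* 416.
- S. Kakutani (1976). A problem of equidistribution on the unit interval $[0,1]$. *Lecture Notes in Math.* 541.
- C.-P. Lee and S. J. Wright (2016). Random permutations fix a worst case for cyclic coordinate descent. arXiv:1607.08320.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. arXiv:1506.00552.
- *Small Steps or Many Trees? An Exact Theory of Boosting in High Dimensions* (2026). arXiv:2612.10720.
- Y. Smilansky (2018). Uniform distribution of Kakutani partitions generated by substitution schemes. arXiv:1805.02213.
- S. Stich, A. Raj and M. Jaggi (2017). Approximate steepest coordinate descent. arXiv:1706.08427.
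- R. Sun and Y. Ye (2016). Worst-case complexity of cyclic coordinate descent. arXiv:1604.07130.
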